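# A Necessary and Sufficient Condition for Robust Stability of Quantum Systems with Multiphoton Coupling Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines exactly when a linear quantum system is mean square stable after multiphoton terms are added to its coupling operators. Each term is a polynomial in one mode, with leading part a nonzero multiple of $a^d$, $d\ge2$, and arbitrary lower order part. Different terms involve different modes and linearly independent field channels. No sector bound or smallness condition is imposed. The perturbed system is stable if and only if deleting these modes and channels leaves a linear system with a Hurwitz drift matrix. This matrix also gives the optimal decay rate. In particular, a system with one channel and at least two modes fails to be mean square stable under every such perturbation, however small. An example shows that the criterion is false for the corresponding classical equations.

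## I. Introduction

Absolute stability theory asks which properties of a linear system guarantee stability in the presence of any nonlinearity from a given class; e.g., see [1]. For open quantum systems described by a triple $(S,L,H)$ [2], [3], Petersen, Ugrinovskii and James studied this question for perturbations of the Hamiltonian [4] and of the coupling operator [5]; see also [6], [7]. In [5], the coupling operator is $L=L_1+f(\zeta)$, where $L_1$ and $\zeta$ are linear in the system variables and $f$ is a power series. A sufficient condition for mean square stability is obtained under a sector bound on $f$ and uniform bounds on $f'$ and $f''$. These bounds exclude every polynomial of degree at least two. If $\zeta$ is an annihilation operator, they force $f$ to be affine, as one sees by taking expectations in coherent states and using Liouville's theorem.

Multiphoton couplings have since been studied extensively in connection with bosonic codes. The paper [8] proves well-posedness and convergence for $L=a^d-\alpha^d$. The papers [9], [10] give sufficient conditions for moment bounds with polynomial generators. The regularization condition of [10] requires superlinear damping of every mode. The paper [11] proves convergence for a mode which exchanges photons with a linearly damped buffer. These results do not give an exact stability test when multiphoton couplings act on some modes of an arbitrary, possibly active, linear network.

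This paper gives such a test. We consider $L=L_1+Ef$, where $E$ has full column rank and $f_j$ is a polynomial in $a_j,a_j^*$ whose leading part is a nonzero multiple of $a_j^{d_j}$, $d_j\ge2$. We prove that the system is mean square stable if and only if a matrix $F_0$ is Hurwitz. This matrix is obtained by deleting the nonlinear modes and the channels in the range of $E$. It depends neither on the coefficients nor on the degrees of the $f_j$. Thus either all perturbations of this form give a stable system or none does, and nominal stability is neither necessary nor sufficient. With a modified $F_0$, the result also covers wave mixing terms in the Hamiltonian, and Kerr terms when the columns of $E$ are orthogonal.

The matrix $F_0$ is analogous to the zero dynamics of a classical system [12]. Its formula is that of the adiabatic elimination of oscillators [13], although here no parameter tends to a limit. The idea of deciding stability from an effective dynamics at high energy also appears in [14]. The main difficulty is that a nonlinear mode might stay weakly excited while the other modes grow. For the classical equations, this can happen on an open set of initial conditions. We exclude it in the quantum case by showing that the Hamiltonian seen by that mode has no localized eigenvector, and we convert this fact into a dissipation inequality.

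Section II defines the class of systems and derives a commutator decomposition of the generator. Section III proves the dissipation inequality. Section IV contains the main result, Theorem 2, and applies it to the model of [5]. Section V gives examples and Section VI concludes.

## II. Quantum Systems

Let $a=(a_1,\dots,a_n)^T$ be a vector of annihilation operators with $[a_j,a_k^*]=\delta_{jk}$. Write $a^\#$ for the vector of their adjoints, $x=\begin{bmatrix}a\\a^\#\end{bmatrix}$ and $N_k=a_k^*a_k$. The symbol $\dagger$ denotes the adjoint transpose. An operator is *affine* if it is a linear combination of the identity and the entries of $x$.

We take $S=I$, so that the generator is
$$
\mathcal G(X)=-i[X,H]+\tfrac12L^\dagger[X,L]+\tfrac12[L^\dagger,X]L. \tag{1}
$$
The systems considered have the form
$$
L=L_1+Ef,\qquad H=H_1+f^\dagger\Omega f+f^\dagger b+b^\dagger f. \tag{2}
$$
Here $L_1$ and $b$ are vectors of affine operators, $H_1$ is a symmetric polynomial in $x$ of degree at most two, and $E$ and $\Omega=\Omega^\dagger$ are complex matrices. The vector $f$ has $m$ entries, $1\le m\le n$, given by
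$$
f_j=s_ja_j^{d_j}+\big(\text{a polynomial in }a_j,a_j^*\text{ of degree less than }d_j\big),\qquad s_j\ne0,\quad d_j\ge2. \tag{3}
$$
A perturbation of the coupling operator alone corresponds to $\Omega=0$ and $b=0$. The following assumption is in force throughout.

**Assumption 1.** The matrix $E$ has rank $m$, and either $\Omega=0$ or the matrix $Z=\frac12E^\dagger E+i\Omega$ is diagonal.

For $m=1$, this only says that $E\neq0$. The matrix $Z$ is invertible because $Z+Z^\dagger=E^\dagger E>0$.

The uncertainty set $\mathcal W$ is any nonempty set of vectors (3), with fixed degrees, whose coefficients form a compact set. It may consist of a single $f$. We use the stability notion of [5], writing $\langle X\rangle_t=\operatorname{Tr}\rho(t)X$ for the expectation at time $t$.

**Definition 1.** The system is *robustly mean square stable* if there are constants $c_1,c_2>0$ and $c_3\ge0$ such that, for every $f\in\mathcal W$ and every initial state,
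$$
\langle x^\dagger x\rangle_t\le c_1e^{-c_2t}\langle x^\dagger x\rangle_0+c_3\qquad\forall t\ge0. \tag{4}
$$

Operator inequalities are understood as form inequalities on the space $\mathcal S$ of vectors with rapidly decreasing Fock coefficients. For a unit vector $\psi\in\mathcal S$, we write $\langle X\rangle=\langle\psi,X\psi\rangle$. Positive constants $c,C$ may change from line to line. They never depend on the state or on $f\in\mathcal W$.

### A. Commutator Decomposition

Define the vector of affine operators
$$
\hat f=-Z^{-1}\big(\tfrac12E^\dagger L_1+ib\big).
$$
Let $L_0,H_0$ be obtained from (2) by replacing $f$ with $\hat f$. They define a linear quantum system, whose generator we call $\mathcal G_0$. Let $y$ consist of the entries of $x$ belonging to the modes $m+1,\dots,n$. The *reduced matrix* $F_0$ is defined by
$$
\mathcal G_0(y)=F_0y+(\text{affine terms in the modes }1,\dots,m). \tag{5}
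$$
Equivalently, $F_0$ is the drift matrix obtained after deleting the first $m$ modes from $L_0$ and $H_0$. It does not depend on $f$. If $\Omega=0$ and $b=0$, then
$$
H_0=H_1,\qquad L_0=\big(I-E(E^\dagger E)^{-1}E^\dagger\big)L_1. \tag{6}
$$

The difference between the two systems is measured by the vector
$$
\Lambda=(\Lambda_1,\dots,\Lambda_m)^T=Z(f-\hat f).
$$

**Lemma 1.** There is a vector $\Gamma$, with $\Gamma-f$ affine, such that
$$
\mathcal G(X)=\mathcal G_0(X)+\Lambda^\dagger[X,\Gamma]+[\Gamma^\dagger,X]\Lambda. \tag{7}
$$
Moreover, there are finitely many affine operators $\Lambda_r,\Gamma_r$, $r>m$, such that
$$
\mathcal G(X)=\sum_{r\ge1}\big(\Lambda_r^*[X,\Gamma_r]+[\Gamma_r^*,X]\Lambda_r\big). \tag{8}
$$

*Proof:* Put $v=f-\hat f$ and $w=E^\dagger L_0$. The definition of $\hat f$ gives $\Omega\hat f+b=\frac i2w$. Hence
$$
L=L_0+Ev,\qquad H=H_0+v^\dagger\Omega v+\tfrac i2(v^\dagger w-w^\dagger v).
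$$
Substitute these into (1). The terms quadratic in $v$ add up to $v^\dagger Z^\dagger[X,v]+[v^\dagger,X]Zv$. The terms linear in $v$ add up to $v^\dagger[X,w]+[w^\dagger,X]v$. This gives (7) with $\Gamma=v+(Z^\dagger)^{-1}w$.

For (8), each entry $l$ of $L_0$ contributes a pair $(\Lambda_r,\Gamma_r)=(l,l/2)$. Also, $H_0$ is a sum of terms $\omega l^2$ with $\omega$ real and $l$ symmetric and affine. Each of these contributes a pair $(l,-i\omega l)$. $\Box$

### B. Existence of the Evolution

Set $d_k=1$ for $k>m$. For $0\le\eta\le1$, define
$$
Q_\eta=1+\sum_{j\le m}\frac{N_j}{d_j}+\eta\sum_{k>m}N_k,\qquad
W=\sum_{k=1}^n(N_k+1)^{d_k},\qquad
\nu_j=(N_j+1)^{(d_j-1)/2}.
$$
We write $Q=Q_1$, which is comparable to $x^\dagger x$. The index $j$ always satisfies $j\le m$. The symbol $p_j$ stands for any polynomial in $a_j,a_j^*$ of degree less than $d_j$, and $l$ stands for any affine operator.

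A polynomial $p$ in mode $j$ of degree at most $s+s'$ satisfies
$$
|\langle\phi,p\psi\rangle|\le C\|(N_j+1)^{s/2}\phi\|\,\|(N_j+1)^{s'/2}\psi\|. \tag{9}
$$
In particular, $p_j^*p_j\le C\nu_j^2$, and $\Lambda_r^*\Lambda_r+\Lambda_r\Lambda_r^*\le CW$. The leading parts of $f_j^*f_j$ and of $K_j=[f_j,f_j^*]$ are $|s_j|^2N_j^{d_j}$ and $d_j^2|s_j|^2N_j^{d_j-1}$. Therefore, for every $\epsilon>0$,
$$
f_j^*f_j\ge c(N_j+1)^{d_j}-C,\qquad K_j\ge c\nu_j^2-C,\qquad \nu_j^2\le\epsilon W+C_\epsilon. \tag{10}
$$

**Lemma 2.** Uniformly in $\eta\in[0,1]$, and for each integer $q\ge1$,
$$
\mathcal G(Q_\eta)\le-cW+CQ,\qquad \mathcal G(Q^q)\le C_qQ^q. \tag{11}
$$

*Proof:* We have $[Q_\eta,\Gamma_j]=-f_j+p_j+l$ and $\Lambda_j=(Zf)_j+l$. Thus (8) gives
$$
\langle\mathcal G(Q_\eta)\rangle=-\langle f^\dagger E^\dagger Ef\rangle+O\Big(\langle W\rangle^{1/2}\big\langle Q+\textstyle\sum_j\nu_j^2\big\rangle^{1/2}\Big). \tag{12}
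$$
The first inequality follows from $E^\dagger E>0$ and (10).

For the second, expand $\Lambda_r$ and $\Gamma_r$ into monomials $A$ and $B$. These satisfy $[Q_\eta,A]=\omega_AA$ and $[Q_\eta,B]=\omega_BB$, with $|\omega_A|,|\omega_B|\le1$. Let $g$ be smooth and increasing on $[0,\infty)$. By (8), the difference
$$
\mathcal G(g(Q_\eta))-\sqrt{g'(Q_\eta)}\,\mathcal G(Q_\eta)\sqrt{g'(Q_\eta)} \tag{13}
$$
is a fixed linear combination of operators $A^*\theta(Q_\eta)B$ and their adjoints, where
$$
\theta(u)=g(u)-g(u-\omega_B)-\omega_B\sqrt{g'(u-\omega_A)g'(u-\omega_B)}.
$$
Take $\eta=1$ and $g(u)=u^q$, $q\ge2$. Then $|\theta(u)|\le C_qu^{q-2}$ for $u\ge1$, so (13) is at most $C_qQ^{q-2}W$. Consequently,
$$
\mathcal G(Q^q)\le Q^{q-1}\big(-cW+C_qQ+C_qWQ^{-1}\big).
$$
Since $WQ^{-1}\le C\sum_j\nu_j^2$, the result follows from (10). $\Box$

Call a state *regular* if all moments of $Q$ are finite. Call an operator $X$ *admissible* if $X$ and $X^*$ preserve $\mathcal S$ and $Q^{-q}XQ^{-q}$ is bounded for some $q$. The next lemma is a generation result of the type proved in [9], [10]. We include a proof for our weights.

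**Lemma 3.** The generator (1) defines a semigroup of completely positive trace preserving maps. For every regular initial state and admissible $X$,
$$
\frac d{dt}\langle X\rangle_t=\langle\mathcal G(X)\rangle_t,\qquad
\langle Q^q\rangle_t\le e^{C_qt}\langle Q^q\rangle_0,\qquad
\int_0^T\langle W\rangle_t\,dt\le C_T\langle Q\rangle_0. \tag{14}
$$

*Proof:* Let $\mathcal G_*$ be the formal predual of $\mathcal G$, and let $\Pi_R$ be the spectral projection of $Q$ for $[0,R]$. On matrices supported in $\Pi_R$, the map $\rho\mapsto\Pi_R\mathcal G_*(\rho)\Pi_R$ generates a completely positive, trace non-increasing semigroup. This semigroup contracts the trace norm. Let $\rho^R(t)$ be its orbit from $\Pi_R\rho\Pi_R$, with $\rho$ regular. Since $\Pi_RQ^q\le Q^q$, Lemma 2 gives
$$
\operatorname{Tr}\rho^R(t)Q^q\le e^{C_qt}\operatorname{Tr}\rho Q^q.
$$

For $R'>R$, these bounds show that $\Pi_R\rho^{R'}\Pi_R$ solves the equation for $\rho^R$ with a trace norm error $O(R^{-q})$, for every $q$, locally uniformly in $t$. By Duhamel's formula, $\rho^R(t)$ converges in trace norm. By the moment bounds, it converges in every norm $\|Q^q\cdot Q^q\|_1$.

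The limit therefore solves the master equation and satisfies the first two relations in (14). It preserves the trace because $\mathcal G(I)=0$. The same comparison proves uniqueness among solutions with locally bounded moments, and hence the semigroup property. The maps extend to all states by density. Integrating (11) gives the last relation in (14). $\Box$

## III. Polynomial Perturbation Coupling Operators

The operator $\Lambda^\dagger\Lambda$ is of the same order as $W$. The following dissipation inequality shows that, along the evolution, it is nevertheless negligible at high energy.

**Theorem 1.** Suppose $n>m$. For every $\epsilon>0$ there is a constant $C_\epsilon$ such that, for each $f\in\mathcal W$, some symmetric admissible operator $V$ satisfies
$$
\pm V\le\epsilon W+C_\epsilon,\qquad \mathcal G(V)+\Lambda^\dagger\Lambda\le\epsilon W+C_\epsilon. \tag{15}
$$

The proof uses four lemmas. The first controls $\Lambda_j$ when $N_j$ is large. It extends the use of $L^*L$ as a Lyapunov operator in [8].

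Let $P=Z^{-1}$ if $\Omega=0$, and $P=I$ otherwise. Then $P$ is Hermitian and $PZ=\operatorname{diag}(D_j)$ with $\operatorname{Re}D_j>0$. Define
$$
\Phi=\Lambda^\dagger P\Lambda,\qquad \mathcal D=\sum_{j}\Lambda_j^*\nu_j^2\Lambda_j.
$$

**Lemma 4.** $\mathcal G(\Phi)\le-c\mathcal D+CW$.

*Proof:* The generator satisfies
$$
\mathcal G(AB)=\mathcal G(A)B+A\mathcal G(B)+[L^\dagger,A][B,L]. \tag{16}
$$
Since the $f_j$ commute, each entry of $[\Lambda_j,L]$ has the form $p_1+\dots+p_m$. Also $(P\Lambda)_j=D_jf_j+l$. Hence
$$
\langle\mathcal G(\Phi)\rangle=2\operatorname{Re}\sum_j\langle\Lambda_j^*\mathcal G(D_jf_j+l)\rangle+O(\langle W\rangle).
$$
From (8),
$$
\mathcal G(f_j)=-K_j\Lambda_j+\sum_r(\Lambda_r^*p_j+p_j\Lambda_r),\qquad
\mathcal G(l)=\sum_{r\le m}(\Lambda_r^*p_r+p_r\Lambda_r)+l.
$$
By (10), the terms containing $K_j$ contribute at most $-c\langle\mathcal D\rangle+C\langle W\rangle$. Every other term is $O(\langle\mathcal D\rangle^{1/2}\langle W\rangle^{1/2}+\langle W\rangle)$, for the following reasons.

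1. For $\Lambda_j^*p_j\Lambda_r$, $\Lambda_j^*p_r\Lambda_r$ and $\Lambda_j^*l$, this follows directly from (9).
2. We have $\Lambda_j^*\Lambda_r^*p_j=\Lambda_j^*p_j\Lambda_r^*+\Lambda_j^*[\Lambda_r^*,p_j]$. The first term is treated as in case 1. The commutator is a polynomial in mode $j$ of degree at most $2d_j-3$, so the second term is bounded by $C\|\nu_j\Lambda_j\psi\|\|\nu_j\psi\|$.
3. For $r\le m$, we have $\Lambda_j^*\Lambda_r^*p_r=\Lambda_r^*\Lambda_j^*p_r+(p_1+\dots+p_m)p_r$. The first term is covered by case 2, and the second is $O(\langle W\rangle)$.

Young's inequality completes the proof. $\Box$

The next two lemmas concern a single mode. Let $N=a^*a$, $\nu=(N+1)^{(d-1)/2}$ and
$$
h=\gamma a^d+\bar\gamma a^{*d}+p,\qquad \gamma\ne0,\quad d\ge2, \tag{17}
$$
where $p$ is any symmetric polynomial of degree less than $d$. We regard $h$ as a Hermitian band matrix in the Fock basis. No self-adjoint realization is needed.

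The following lemma is proved by the asymptotic diagonalization method of [15]. Asymptotics of this kind are known for higher order squeezing operators; see [16], [17], and also [18] for the related deficiency index problem.

**Lemma 5.** If a sequence $\psi$ satisfies $h\psi=\mu\psi$ with $\mu$ real, and $k^{d/4}\psi_k\to0$, then $\psi=0$.

*Proof:* The sequence $v_k=(k+1)^{d/4}\psi_k$ is annihilated by the Hermitian matrix $(N+1)^{-d/4}(h-\mu)(N+1)^{-d/4}$. Thus
$$
\sum_{|r|\le d}c_r(k)v_{k+r}=0.
$$
For large $k$, each $c_r(k)$ is a function of $k^{-1/2}$ which is analytic at zero. Moreover, $c_d(k)\to\gamma$, and $c_r(k)\to0$ for $|r|<d$. It follows that
$$
c_r(k+1)-c_r(k)=O(k^{-3/2}),\qquad c_{-r}(k)=\overline{c_r(k-r)}=\overline{c_r(k)}+O(k^{-3/2}).
$$

The coefficients of the real trigonometric polynomial
$$
c_0(k)+2\operatorname{Re}\sum_{r=1}^dc_r(k)e^{ir\theta}
$$
tend to those of $2\operatorname{Re}(\gamma e^{id\theta})$, which has $2d$ simple zeros modulo $2\pi$. By the implicit function theorem, for large $k$ this polynomial has $2d$ real zeros $\theta_s(k)$. They have distinct limits and increments $O(k^{-3/2})$.

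Let $G_k$ be the Vandermonde matrix of the numbers $e^{i\theta_s(k)}$. It converges to an invertible matrix, and $G_{k+1}^{-1}G_k=I+O(k^{-3/2})$. In terms of $u_k=G_k^{-1}(v_{k-d},\dots,v_{k+d-1})^T$, the recurrence becomes
$$
u_{k+1}=\big(\operatorname{diag}(e^{i\theta_s(k)})+O(k^{-3/2})\big)u_k.
$$
Hence $\|u_{k+1}\|\ge(1-Ck^{-3/2})\|u_k\|$. Since $u_k\to0$ and $\sum k^{-3/2}<\infty$, we have $u_k=0$ for large $k$.

So $\psi$ has finite support. If $\psi_k$ were its last nonzero entry, then $(h\psi)_{k+d}\neq0=\mu\psi_{k+d}$, a contradiction. $\Box$

We next deduce a positive commutator estimate in the spirit of Mourre [19]. A *finite matrix* is an operator with finitely many nonzero entries in the Fock basis.

**Lemma 6.** For every $\epsilon>0$ there is a finite Hermitian matrix $Y$ such that
$$
i[h,Y]\ge1-\epsilon\nu^2.
$$

*Proof:* Suppose not. In the space of compact self-adjoint operators, the affine set $\{\nu^{-1}(1-i[h,Y])\nu^{-1}\}$ is then disjoint from the open convex set $\{A:\max\operatorname{spec}A<\epsilon\}$. By the Hahn–Banach theorem, there is a nonzero self-adjoint trace class operator $\tau$ such that $A\mapsto\operatorname{Tr}\tau A$ is bounded below on the first set and above on the second.

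The second set contains all negative compact operators, so $\tau\ge0$. The first set is affine, so the functional is constant on it. Thus $\sigma=\nu^{-1}\tau\nu^{-1}$ is nonzero, positive and compact, and $\sigma h=h\sigma$ entrywise.

Let $\mathcal H_s$ be the sequence space with norm $\|(N+1)^{s/2}\psi\|$. The maps
$$
h:\mathcal H_{d-1}\to\mathcal H_{-1},\qquad \sigma:\mathcal H_{1-d}\to\mathcal H_{d-1}
$$
are bounded, and $\mathcal H_{-1}\subset\mathcal H_{1-d}$ because $d\ge2$. By continuity, $\sigma h=h\sigma$ on $\mathcal H_{d-1}$, and $h$ defines a symmetric form on this space.

Take an eigenspace of $\sigma$ with eigenvalue $\kappa>0$. It is finite dimensional and contained in $\mathcal H_{d-1}$. For $\phi$ in this eigenspace, $\kappa h\phi=\sigma h\phi\in\mathcal H_{d-1}$, so $h\phi$ belongs to the same eigenspace. Hence $h$ has an eigenvector in $\mathcal H_{d-1}$ with a real eigenvalue. Since $d-1\ge d/2$, this contradicts Lemma 5. $\Box$

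The Hamiltonian seen by mode $j$ depends on the amplitudes of the other modes, so $Y$ must depend on them too. For this purpose we use anti-Wick quantization [20].

Fix $j$, let $\xi=(\xi_k)_{k\ne j}\in\mathbb C^{n-1}$, and let $|\xi\rangle$ be the corresponding coherent vector of the other modes. Put
$$
\operatorname{Op}(u)=\pi^{1-n}\int u(\xi)\otimes|\xi\rangle\langle\xi|\,d\xi,\qquad
\varrho^2=\sum_{k\ne j}|\xi_k|^{2d_k},\qquad \delta=\frac1{\max_k d_k}.
$$
Here $u$ is scalar valued or takes values in matrices on mode $j$. The map $\operatorname{Op}$ preserves inequalities. For scalar $u$, it satisfies $\operatorname{Op}(u)^*\operatorname{Op}(u)\le\operatorname{Op}(|u|^2)$ and
$$
\begin{aligned}
a_k\operatorname{Op}(u)&=\operatorname{Op}(\xi_ku), & [a_k,\operatorname{Op}(u)]&=\operatorname{Op}(\partial_{\bar\xi_k}u),\\
\operatorname{Op}(u)a_k^*&=\operatorname{Op}(\bar\xi_ku), & [a_k^*,\operatorname{Op}(u)]&=-\operatorname{Op}(\partial_{\xi_k}u).
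\end{aligned} \tag{18}
$$

Let $\mathcal A^s$ be the class of smooth functions whose derivatives of each order $q\geq 0$ are $O((1+\varrho)^{s-q\delta})$. By (18), their quantizations are admissible. Since $\operatorname{Op}(1+\varrho^2)\le CW$, for every $\epsilon>0$ and finite matrix $Y$ we have
$$
\begin{aligned}
|\langle Y\otimes\operatorname{Op}(u)\rangle|&\le\epsilon\langle W\rangle+C_\epsilon &&\text{if }u\in\mathcal A^{2-\delta},\\
\|\operatorname{Op}(u)\psi\|^2&\le\epsilon\langle W\rangle+C_\epsilon &&\text{if }u\in\mathcal A^{1-\delta}.
\end{aligned} \tag{19}
$$
Write $A\simeq B$ if, for every $\epsilon>0$,
$$
|\langle A-B\rangle|\le\epsilon\langle\mathcal D+W\rangle+C_\epsilon.
$$

Split $\Lambda_r=\Lambda_r'+\Lambda_r''$ and $\Gamma_r=\Gamma_r'+\Gamma_r''$, where the first parts act on mode $j$ and the second parts act on the other modes. Obtain $\lambda_r(\xi)$ from $\Lambda_r''$ by keeping the terms of degree $d_k$ in each mode $k$ and replacing $a_k,a_k^*$ by $\xi_k,\bar\xi_k$. Define
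$$
h(\xi)=i\sum_r\big(\overline{\lambda_r(\xi)}\,\Gamma_r'-\lambda_r(\xi)\,\Gamma_r'^*\big).
$$
The functions $\varrho$, $\lambda_r$ and $h$ are homogeneous of degree one under the dilations $\xi_k\mapsto t^{1/d_k}\xi_k$. We have $\Gamma_j'=f_j+l$, while all other $\Gamma_r'$ are affine. Therefore $h(\xi)$ has the form (17) whenever $\lambda_j(\xi)\ne0$.

**Lemma 7.** For a finite Hermitian matrix $Y$ on mode $j$ and a real $u\in\mathcal A^1$,
$$
\mathcal G(Y\otimes\operatorname{Op}(u))\simeq\operatorname{Op}\big(u\,i[h,Y]\big),\qquad
\Lambda_j^*Y\Lambda_j\simeq Y\otimes\operatorname{Op}(|\lambda_j|^2).
$$

*Proof:* In (8), use
$$
[Y\otimes\operatorname{Op}(u),\Gamma_r]=[Y,\Gamma_r']\otimes\operatorname{Op}(u)+Y\otimes[\operatorname{Op}(u),\Gamma_r''].
$$
By (18), the last commutator is a sum of terms $\operatorname{Op}(u')$ and, if $r\le m$ and $r\ne j$, terms $p_r\operatorname{Op}(u')$, with $u'\in\mathcal A^{1-\delta}$. After multiplication by $\Lambda_r^*Y$, each has expectation bounded by
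$$
C\langle\mathcal D+W\rangle^{1/2}\|\operatorname{Op}(u')\psi\|.
$$
These terms are $\simeq0$ by (19).

A finite matrix multiplied by a polynomial in mode $j$ is again finite. Also, (18) gives $\Lambda_r''^*\operatorname{Op}(u)-\operatorname{Op}(\bar\lambda_ru)\in\operatorname{Op}(\mathcal A^{2-\delta})$. Since $\mathcal A^1\subset\mathcal A^{2-\delta}$, (19) yields
$$
\Lambda_r^*\big([Y,\Gamma_r']\otimes\operatorname{Op}(u)\big)\simeq[Y,\Gamma_r']\otimes\operatorname{Op}(\bar\lambda_ru).
$$
Adding adjoints and summing over $r$ proves the first relation. The second follows in the same way, using $\Lambda_j''-\operatorname{Op}(\lambda_j)\in\operatorname{Op}(\mathcal A^{1-\delta})$. $\Box$

*Proof of Theorem 1.* Fix $j$ and $\epsilon$. In this proof, constants without a subscript are independent of $\epsilon$.

Each point $\xi^0$ of the compact manifold $\{\varrho=1\}$ has a neighbourhood on which some finite Hermitian $Y$ satisfies
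$$
i[h(\xi),Y]\ge|\lambda_j(\xi)|^2(1-\epsilon\nu_j^2)-\epsilon. \tag{20}
$$
If $\lambda_j(\xi^0)=0$, take $Y=0$. Otherwise, Lemma 6 provides $Y$ with $i[h(\xi^0),Y]\ge|\lambda_j(\xi^0)|^2(1-\epsilon\nu_j^2)$. Then (20) holds near $\xi^0$, because
$$
i[h(\xi),Y]-|\lambda_j(\xi)/\lambda_j(\xi^0)|^2\,i[h(\xi^0),Y]
$$
tends to zero in norm as $\xi\to\xi^0$.

Choose a finite subcover, with matrices $Y_1,Y_2,\dots$, and a subordinate smooth partition of unity. Extend its members to real functions $u_s\in\mathcal A^1$ which are homogeneous of degree one for $\varrho\ge1$. Set
$$
X_j=\sum_sY_s\otimes\operatorname{Op}(u_s),\qquad B(\xi)=\sum_su_s(\xi)\,i[h(\xi),Y_s].
$$
Let $\Pi$ project onto finitely many Fock states of mode $j$, so many that $B=\Pi B\Pi$ and $\epsilon\nu_j^2\ge1$ on their complement. Then $Y_0=\Pi(1-\epsilon\nu_j^2)$ satisfies $Y_0\ge1-\epsilon\nu_j^2$. Compressing (20) by $\Pi$ and using homogeneity gives
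$$
B(\xi)\ge|\lambda_j(\xi)|^2Y_0-2\epsilon\varrho^2-C_\epsilon\qquad\forall\xi. \tag{21}
$$
The factor $2$ leaves room for a small change in the coefficients of $f$ with the same $Y_s$, $u_s$ and $\Pi$. By compactness, finitely many choices serve all of $\mathcal W$. Thus the constants below are uniform in $f$.

Apply $\operatorname{Op}$ to (21) and use Lemma 7 and (19). This gives
$$
\mathcal G(X_j)\ge\Lambda_j^*\Lambda_j-C\epsilon(\mathcal D+W)-C_\epsilon,\qquad \pm X_j\le\epsilon W+C_\epsilon.
$$
Finally, take $V=C'\epsilon\Phi-\sum_jX_j$. By Lemma 4, a sufficiently large $C'$, independent of $\epsilon$, absorbs the terms in $\mathcal D$. Since $\pm\Phi\le CW$, we obtain (15) with $C\epsilon$ in place of $\epsilon$. $\Box$

## IV. The Robust Stability Condition

Let $\alpha$ be the largest real part of an eigenvalue of $F_0$, with $\alpha=-\infty$ if $n=m$.

**Theorem 2.** Consider the system (2), (3) under Assumption 1, with any uncertainty set $\mathcal W$ as in Section II.

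1. The system is robustly mean square stable if and only if $F_0$ is Hurwitz. In that case, the supremum of the rates $c_2$ possible in (4) is $-2\alpha$.
2. If $\alpha<\beta<0$, then for every integer $q\ge1$ and every initial state,
$$
\langle(x^\dagger x)^q\rangle_t\le Ce^{2q\beta t}\langle(x^\dagger x)^q\rangle_0+C\qquad\forall t\ge0, \tag{22}
$$
where $C$ depends on $q$ and $\beta$. Moreover, each $f\in\mathcal W$ admits a regular stationary state.
3. If $0<\beta<\alpha$, there is a coherent initial state such that $\langle x^\dagger x\rangle_t\ge ce^{2\beta t}$ for all $t\ge0$ and all $f\in\mathcal W$.

The proof rests on the following lemma, which says that the Heisenberg evolution of $x$ is linear up to an error of lower order.

Let $U_t$ be a Stinespring isometry for the evolution up to time $t$. Thus $\langle X\rangle_t=\langle U_t\psi,XU_t\psi\rangle$ for the initial vector $\psi$, where $X$ acts as the identity on the auxiliary space. Let $\Xi_t$ be the $2n\times2n$ matrix whose block corresponding to $y$ is $e^{F_0t}$ and whose other entries are zero.

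**Lemma 8.** Let $T>0$, and let $A$ be an entry of $xU_T-U_T\Xi_Tx$. For every $\epsilon>0$ and integer $q\ge0$,
$$
\|Q^{q/2}A\psi\|\le\epsilon\|Q^{(q+1)/2}\psi\|+C_{\epsilon,T,q}\|\psi\|\qquad\forall\psi\in\mathcal S. \tag{23}
$$

*Proof:* Take $\|\psi\|=1$ and allow constants to depend on $T$. First let $q=0$.

For every $R>0$, Lemma 2 gives $\mathcal G(Q_0)\le-RQ_0+CQ+C_R$. Hence
$$
\langle Q_0\rangle_T\le(e^{-RT}+C/R)\langle Q\rangle_0+C_R.
$$
This proves (23) for the entries belonging to the first $m$ modes.

For the other entries, put $\Delta=\Lambda^\dagger\Lambda+\sum_j\nu_j^2$. We claim that
$$
\int_0^T\langle\Delta\rangle_t^{1/2}dt\le\epsilon\langle Q\rangle_0^{1/2}+C_\epsilon. \tag{24}
$$
Given $\tau\in(0,T)$, (14) provides times $t_0\in[0,\tau]$ and $t_1\in[T,T+1]$ with
$$
\langle W\rangle_{t_0}\le C\tau^{-1}\langle Q\rangle_0,\qquad \langle W\rangle_{t_1}\le C\langle Q\rangle_0.
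$$
Since $\Delta\le CW$, the interval $[0,t_0]$ contributes at most $(C\tau\langle Q\rangle_0)^{1/2}$ to (24). Integrating Theorem 1 with parameter $\epsilon'$, and using (10) and (14), gives
$$
\int_{t_0}^{t_1}\langle\Delta\rangle_t\,dt\le C\epsilon'(1+\tau^{-1})\langle Q\rangle_0+C_{\epsilon'}.
$$
Choosing first $\tau$ and then $\epsilon'$ small proves (24).

By (5) and (7), $\mathcal G(y)=F_0y+e$, where each entry of $e$ is a linear combination of $1$, $a_j$, $a_j^*$, $\Lambda_j$ and $\Lambda_j^*$. Since $[\Lambda_j,\Lambda_j^*]\le C(\nu_1^2+\dots+\nu_m^2)$, we have $e^\dagger e\le C\Delta$.

Let $\phi(t)=e^{F_0t}y\psi$ and $z(t)=yU_t\psi-U_t\phi(t)$. Then
$$
\|z\|^2=\langle y^\dagger y\rangle_t-2\operatorname{Re}\langle U_t\phi,yU_t\psi\rangle+\|\phi\|^2.
$$
Each term can be differentiated using Lemma 3 and polarization. As $[y,L]$ is constant, (16) gives
$$
\frac d{dt}\|z\|^2=2\operatorname{Re}\langle z,F_0z+eU_t\psi\rangle+\text{const}.
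$$
Thus $\omega=(1+\|z\|^2)^{1/2}$ satisfies $\dot\omega\le C\omega+C\langle\Delta\rangle_t^{1/2}$, with $\omega(0)=1$. Gronwall's inequality and (24) prove (23) for $q=0$.

For $q>0$, consider the operators $Q^sAQ^{-s-1/2}(I-\Pi_R)$ on the strip $0\le\operatorname{Re}s\le q$. On the left boundary their norms are at most $\epsilon+C_\epsilon R^{-1/2}$. On the right boundary they are at most $C_q$, by (14). Apply the three lines theorem to matrix elements between vectors of bounded photon number. It bounds the norm at $s=q/2$ by $C_q(\epsilon+C_\epsilon R^{-1/2})^{1/2}$, which can be made arbitrarily small. The component $\Pi_R\psi$ contributes at most $C_{R,q}\|\psi\|$ to (23). $\Box$

*Proof of Theorem 2.* We begin with statement 2. Let $x^{\otimes q}$ be the vector of all ordered products of $q$ entries of $x$. The norm $\|x^{\otimes q}\psi\|$ is equivalent to $\|Q^{q/2}\psi\|$. Move the factors of each product through $U_T$ one at a time and use Lemma 8. This gives
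$$
\|x^{\otimes q}U_T\psi\|\le(\|\Xi_T\|^q+\epsilon)\|x^{\otimes q}\psi\|+C\|\psi\|.
$$
Choose $T$ with $\|\Xi_T\|<e^{\beta T}$, and then $\epsilon$ small. Regular states are mixtures of vectors in $\mathcal S$ and remain regular. Hence $M(t)=\langle(x^{\otimes q})^\dagger x^{\otimes q}\rangle_t$ satisfies
$$
M(t+T)\le e^{2q\beta T}M(t)+C.
$$
Iterating, and using (14) at intermediate times, proves (22) for regular states. For any other state $\rho$, use the approximations $\Pi_R\rho\Pi_R$ and lower semicontinuity of moments.

The time averages of a regular state now have uniformly bounded moments. Since $Q$ has compact resolvent, they have a trace norm limit point. Any such limit point is regular and stationary. This proves statement 2, and also sufficiency in statement 1 with every $c_2<-2\alpha$.

For the remaining statements, let $\Sigma(t)\ge0$ be the matrix with entries $\Sigma_{kk'}=\langle x_{k'}^*x_k\rangle_t$, so that $\operatorname{Tr}\Sigma=\langle x^\dagger x\rangle_t$. Lemma 8 with $q=0$ gives, for pure and hence for all regular states,
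$$
\|\Sigma(t+T)-\Xi_T\Sigma(t)\Xi_T^\dagger\|\le\epsilon\operatorname{Tr}\Sigma(t)+C_{\epsilon,T}. \tag{25}
$$

Suppose (4) holds. Let $z=\begin{bmatrix}\xi\\\bar\xi\end{bmatrix}$ with $\xi\in\mathbb C^n$, and start from the coherent state $|R\xi\rangle$. Then $\Sigma(0)=R^2zz^\dagger+O(1)$. Divide (4) and (25) by $R^2$, let $R\to\infty$, and then let $\epsilon\to0$. We obtain
$$
\|\Xi_Tz\|^2\le c_1e^{-c_2T}\|z\|^2\qquad\forall T>0.
$$
These vectors $z$ span $\mathbb C^{2n}$, so $2\alpha\le-c_2$. This completes statement 1.

For statement 3, increase $\beta$ if necessary so that no eigenvalue of $F_0$ has real part in $[\beta,\alpha)$. Let $\pi_+$ be the spectral projection of $F_0$ for the eigenvalues with real part $\alpha$, extended by zero to $\mathbb C^{2n}$. Put $\pi_-=I-\pi_+$ and $u_\pm=\operatorname{Tr}\pi_\pm\Sigma\pi_\pm^\dagger$. Then $\operatorname{Tr}\Sigma\le2(u_++u_-)$.

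Choose $T$ so large that, with $\Theta=e^{2\beta T}>1$, the matrix $\Xi_T$ multiplies squared norms by at least $2\Theta$ on the range of $\pi_+$ and by at most $\Theta/2$ on the range of $\pi_-$. By (25), there is a constant $C_0$ such that
$$
\begin{aligned}
u_+(t+T)&\ge2\Theta u_+(t)-\tfrac18\big(u_+(t)+u_-(t)\big)-C_0,\\
u_-(t+T)&\le\tfrac12\Theta u_-(t)+\tfrac18\big(u_+(t)+u_-(t)\big)+C_0.
\end{aligned}
$$
The condition $u_+\ge\max(u_-,4C_0)$ therefore passes from $t$ to $t+T$, and implies $u_+(t+T)\ge\Theta u_+(t)$.

Since $\mathcal G_0$ commutes with taking adjoints, the range of $\pi_+$ contains a nonzero vector $z$ of the above form. The condition then holds at $t=0$ for $|R\xi\rangle$ with $R$ large. This proves the lower bound at multiples of $T$. It extends to all times because $\langle Q\rangle_{t'}\le C\langle Q\rangle_t$ for $t\le t'\le t+T$. $\Box$

We now return to the model of [5], in which $L$ is a scalar operator. When $[\zeta,\zeta^*]<0$, Lemma 3 does not apply. In that case, stability is understood to require, for each initial state, a family of density operators which satisfies (4) and whose Fock matrix entries solve the master equation.

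**Theorem 3.** Let $H$ be quadratic and let $L=L_1+f(\zeta)$ be scalar, where $L_1$ and $\zeta$ are linear in $x$ and $f$ is a polynomial of degree $d\ge2$. Suppose $[\zeta,\zeta^*]\ne0$. Then the system is mean square stable if and only if $n=1$ and $[\zeta,\zeta^*]>0$.

*Proof:* A linear canonical transformation replaces $x^\dagger x$ by an equivalent form, so it does not affect stability. We may therefore assume that $\zeta$ is a multiple of $a_1$ if $[\zeta,\zeta^*]>0$, and of $a_1^*$ if $[\zeta,\zeta^*]<0$.

In the first case, Theorem 2 applies with $m=1$, and (6) gives $L_0=0$. If $n=1$, the system is stable. If $n\ge2$, then $F_0$ is the drift matrix of a closed system. It has zero trace and is not Hurwitz.

In the second case, Lemma 1 still holds, but the leading term in (12) changes sign. Thus $\mathcal G(Q_\eta)\ge cW-CQ$. Take $g(u)=R(1-e^{-u/R})$ in (13), for which $|\theta(u)|\le CR^{-1}e^{-u/R}$. For large $R$,
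$$
\mathcal G(g(Q_\eta))\ge e^{-Q_\eta/R}(cW-CQ).
$$
For $\eta>0$, the Fock truncations of $e^{-Q_\eta/R}$ and their images under $\mathcal G$ converge in norm. Hence this inequality can be integrated along any solution satisfying (4). Let $R\to\infty$ and then $\eta\to0$. Since $W\ge Q_0^2$, we obtain
$$
\langle Q_0\rangle_t\ge\langle Q_0\rangle_0+\int_0^t\big(c\langle Q_0\rangle_s^2-C\langle Q\rangle_s\big)ds. \tag{26}
$$
Start with $k\geq 1$ photons in the first mode and none elsewhere. By (4), $\langle Q\rangle_t\le Ck$. Then (26) gives $\langle Q_0\rangle_t\ge k/(2d)$ on an interval $[0,t_0]$ independent of $k$. A second use of (26) gives $ck^2t_0\le Ck$, which is false for large $k$. $\Box$

## V. Illustrative Examples

**Example 1 (loss of stability).** Let $0<\chi<\kappa/2$ and
$$
L=\sqrt\kappa\,a_2+\epsilon a_1^2,\qquad H=a_1^*a_2+a_2^*a_1+\tfrac{i\chi}2(a_2^{*2}-a_2^2).
$$
For $\epsilon=0$, the characteristic polynomial is the product of the two factors $s^2+(\kappa/2\pm\chi)s+1$, so the system is stable. The reduced system is $\dot a_2=\chi a_2^*$, which has $\alpha=\chi$. Hence, for every $\epsilon\ne0$, the photon number grows exponentially from some coherent state.

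**Example 2 (an exact threshold).** Let $f=a_1^2$, $\kappa>0$, $\gamma\ge0$ and
$$
L=\begin{bmatrix}\sqrt\kappa\,f\\ \sqrt\gamma\,a_2^*\end{bmatrix},\qquad H=\chi f^*f+g(f^*a_2+a_2^*f),
$$
with $\chi,g$ real. This describes an amplified mode which down-converts into a mode with two-photon loss and a Kerr nonlinearity. Here $\hat f=-iga_2/(\kappa/2+i\chi)$, and $H_0$ is a multiple of $N_2$. By Theorem 2, the system is mean square stable if and only if
$$
\gamma<\frac{4\kappa g^2}{\kappa^2+4\chi^2}.
$$

**Example 3 (failure of the criterion for the classical equations).** Let $H=0$, $f=a_1^3+a_1^*a_1$ and
$$
L=\big(f+2a_2^*,\ \sqrt2\,a_1,\ \sqrt2\,a_2\big)^T.
$$
Then $F_0=-I$, so the quantum system satisfies (22) for every $q$.

The classical mean field equations are obtained from (1) by replacing operators by functions and commutators by the corresponding Poisson brackets. Write $z$ for $a_1$, $w$ for $2a_2^*$, and $f=z^3+|z|^2$. These equations imply
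$$
\dot w=w+2f,\qquad \dot f=-\tfrac12\big(9|z|^4+6\operatorname{Re}z^3\big)(f+w)-3z^3-2|z|^2.
$$
Put $\tau=\operatorname{Re}w/\operatorname{Im}w$ and $u=\operatorname{Re}f-\tau\operatorname{Im}f$. Consider the region $|z|\le r$, $|\tau|\le1$, $\operatorname{Im}w\ge1$. The terms proportional to $w$ cancel in $\dot u$, so uniformly in this region
$$
u=|z|^2+O(|z|^3),\qquad \dot u=-2u+O(|z|^3),\qquad \dot\tau=2u/\operatorname{Im}w.
$$
For small $r$, it follows that $|z|^2/2\le u\le2|z|^2$, $\dot u\le-u$ and $\operatorname{Im}\dot w\ge\frac12\operatorname{Im}w$. Every solution starting with $|z|<r/2$, $|\tau|<1/2$ and $\operatorname{Im}w>1$ therefore stays in the region and diverges exponentially. The classical system thus diverges from an open set of initial conditions, although the quantum system is stable.

This example also shows that some restriction on the leading part in (3) is needed. If $f$ is replaced by $a_1^*a_1^3$, then both $f$ and $f^*$ annihilate the vacuum. The first mode can remain in its vacuum state while the second is amplified without bound.

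## VI. Conclusions

For multiphoton couplings on distinct modes and independent channels, robust mean square stability is equivalent to the Hurwitz property of one matrix, which does not depend on the nonlinearity. This matrix also determines the optimal decay rate and controls all higher moments. For the single channel model of [5], the stability question is settled for every polynomial perturbation of degree at least two with $[\zeta,\zeta^*]\ne0$.

The proof uses compactness and gives no explicit value for the offset $c_3$. Estimating this offset remains open, as does the treatment of polynomials in a normal operator $\zeta$ and of matrices $E$ without full column rank.
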